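# Retraction-Free LoRA Finds Stationary Points of Full Fine-Tuning at a Rank Nearly Linear in the Hessian Index

Claude

*Autonomous unpublished manuscript*

**Abstract**—Low-rank adaptation (LoRA) with a Stiefel constraint on one factor can be trained by a retraction-free gradient method, Manifold-LoRA. Its existing theory controls only the gradients with respect to the two factors, which in high dimension are small before training begins. We prove that the method also controls the gradient of the full fine-tuning problem. Consider a smooth, possibly nonconvex loss on $d\times m$ matrices whose Hessian has at most $k$ eigenvalues below $-\varepsilon^2/200$. From its random initialization, without noise or restarts, Manifold-LoRA of rank $(k+1)\,\mathrm{poly}(\log(dm)/\varepsilon)$ reduces the spectral norm of the full gradient to $\varepsilon$ in $\mathrm{poly}(\log(dm)/\varepsilon)$ iterations, with high probability. In particular, polylogarithmic rank and time suffice for smooth convex losses and for fine-tuning one layer of a smooth network of fixed depth and arbitrary width. The linear dependence on $k$ is necessary: there is a loss with at most $k$ negative Hessian eigenvalues on which rank $k/32$ fails forever with probability at least $1/2$.

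## I. Introduction

Fine-tuning one weight matrix of a pretrained model means solving

$$\min_{W\in\mathbb R^{d\times m}}\ \mathcal L(W),\tag{1}$$

where $W$ is the change in the weights. LoRA [2] writes $W=BA$ with an inner dimension $r\ll d$. Zhang, Hu, Lai, Lin and Wen [1] require $B$ to be an orthonormal basis, which gives

$$\min_{B,\ A\in\mathbb R^{r\times m}}\ \mathcal L(BA)\quad\text{s.t.}\quad B\in{\rm St}(d,r):=\{B\in\mathbb R^{d\times r}:B^\top B=I\}.\tag{2}$$

Their method, Manifold-LoRA, replaces the retraction by a penalty step of fixed size $1/3$. They prove rates for the constraint violation and the factor gradients, and report downstream accuracy comparable to that of full fine-tuning.

Those rates do not say whether solving (2) makes progress on (1). Start from $A_0=0$ and a uniformly random $B_0$. The gradient in $B$ is then zero, and the gradient in $A$ has mean squared norm $(r/d)\|\nabla\mathcal L(0)\|^2$. For $r\ll d$, the starting point is already nearly stationary for (2). The relevant question is whether $\nabla\mathcal L(B_tA_t)$ itself becomes small, and at what rank and cost.

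The obstacle is that the iterates pass near a sequence of saddle points, while the only randomness is in $B_0$. The dynamics near one saddle can erase the randomness needed to leave the next. This is how gradient descent comes to take exponential time [14]. We show that the number of negative eigenvalues of $\nabla^2\mathcal L$ limits how much randomness Manifold-LoRA can lose. The main results are the following.

- We prove that Manifold-LoRA finds an $\varepsilon$-stationary point of (1), in spectral norm, in a number of iterations polylogarithmic in the dimension (Theorem 1). The rank needs to exceed the number of significantly negative Hessian eigenvalues only by a polylogarithmic factor, and the failure probability is $e^{-r}$. We assume no convexity, restricted isometry, low-rank solution or small initialization. Convex losses and deep networks are treated in Corollaries 1 and 2.
- We show that the dependence on negative curvature is unavoidable (Theorem 2). On an explicit smooth loss with at most $d$ negative Hessian eigenvalues, the full gradient stays bounded away from zero forever, with probability at least $1-16r/d$.

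The exponents in Theorem 1 are large and have not been optimized. The theorem describes the dependence on dimension and curvature, and does not supply practical parameter values.

### A. Related Work

*a) Stationarity of LoRA:* Landing methods were developed in [3], [4] and applied to LoRA in [1], [5]. For general smooth losses, those analyses and the analyses of unconstrained LoRA [6], [7] bound factor gradients or a projection of the full gradient. The methods of [8], [9] control the full gradient by repeatedly changing the adaptation subspace and accumulating the updates, so their output is no longer a single rank-$r$ adapter.

*b) Global convergence of factorized methods:* Under suitable conditions, a large enough rank removes or confines spurious local minima [10]–[12]. Such results give no rate for the unperturbed method. Almost sure avoidance of saddles [13] does not cover $A_0=0$, and the rates of [15] use injected noise. Rates from random initialization are known for matrix factorization and for sensing with a small restricted isometry constant, e.g., [16]. With a Stiefel constraint, [17] requires a constant that decays polynomially with the dimension, and its iteration bound is polynomial in the dimension. General Polyak–Łojasiewicz losses are treated in [18], at width at least $\min(d,m)$. We know of no earlier rate for the full gradient of a single noise-free adapter with $r\ll\min(d,m)$ on a comparable class of losses.

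*c) Techniques:* The idea that points which stall near a saddle form a thin set comes from [15]. Our quadratic form adapts the indefinite invariant of unconstrained factorization [18], [19]. Monotone indefinite forms [20] and bounded-distortion volume estimates [21] are classical in hyperbolic dynamics, and randomly shifted grids are a standard device. The new step is to repair monotonicity with a fictitious low-dimensional noise, and then remove that noise at a cost in probability independent of $r$.

### B. Notation

The Frobenius, spectral and nuclear norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$. Tuples of matrices carry the Euclidean norm. We write ${\rm sym}(X)=(X+X^\top)/2$, ${\rm skew}(X)=(X-X^\top)/2$ and $\mathcal P_B(Y)=Y-B\,{\rm sym}(B^\top Y)$. Pairs $x=(B,A)$ form a space of dimension $n=r(d+m)$, which contains $\mathcal M={\rm St}(d,r)\times\mathbb R^{r\times m}$. The components of a vector $\delta$ in this space are $\delta_B$ and $\delta_A$.

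## II. Manifold-LoRA and Full Stationarity

### A. The Retraction-free Algorithm

Draw $B_0$ uniformly from ${\rm St}(d,r)$ and set $A_0=0$. With $W_t=B_tA_t$, iterate

$$\begin{aligned}A_{t+1}&=A_t-\alpha\big(B_t^\top\nabla\mathcal L(W_t)+\lambda A_t\big),\\ B_{t+1}&=B_t-\beta\,\mathcal P_{B_t}\big(\nabla\mathcal L(W_t)A_t^\top\big)-\tfrac13B_t(B_t^\top B_t-I).\end{aligned}\tag{3}$$

This is the retraction-free update of [1], used with exact gradients, one constant step size per factor, and weight decay $\lambda$ on $A$. It accesses $\mathcal L$ only through the two factor gradients.

### B. Stationarity Measure and Hessian Index

We measure stationarity by $\|\nabla\mathcal L(W_t)\|_2$, the steepest slope of the loss along a rank-one direction. The Frobenius norm cannot be used. Indeed, let $\mathcal L(W)=\frac12\|W-W^\star\|^2$, where $W^\star$ has $j>r$ nonzero singular values, all equal to $j^{-1/2}$. Every $W$ of rank at most $r$ has $\|\nabla\mathcal L(W)\|^2\ge1-r/j$. The case $j=r+1$ also shows that spectral accuracy $\varepsilon$ requires $r+1\ge\varepsilon^{-2}$.

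**Assumption 1.** The loss is twice continuously differentiable, $\mathcal L(0)-\inf\mathcal L\le1$, and for all $W,W'$,
$$\|\nabla^2\mathcal L(W)\|_2\le1,\qquad\|\nabla^2\mathcal L(W)-\nabla^2\mathcal L(W')\|_2\le\rho\|W-W'\|.$$

The two bounds by $1$ are normalizations. Fix $\varepsilon\in(0,1]$ and let $\lambda=\varepsilon^2/100$. The *Hessian index* is

$$k=\max_W\ \#\{\text{eigenvalues of }\nabla^2\mathcal L(W)\text{ below }-\lambda/2\},$$

counted with multiplicity. The corresponding eigenvectors may vary with $W$, and there may be any number of large positive eigenvalues.

## III. Convergence Analysis

In this section, we first show that the iterates spend most of their time moving slowly. We then show that slow motion with a large full gradient is improbable.

Let $\kappa=(2+\rho)/\varepsilon$ and let $C_1$ be a sufficiently large absolute constant. We take an integer $K$ and parameters satisfying

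$$K\ge\kappa^{C_1}\log(2dm),\quad\eta=K^{-25},\quad N=K^{30},\quad\alpha=\eta,\quad\beta=\lambda^4\eta,\quad(k+1)K^{200}\le r\le d.\tag{4}$$

Put $T=\eta N=K^5$. The symbols $O(\cdot)$, $\lesssim$ and $\gtrsim$ hide factors of at most $\kappa^C$, where $C$ is absolute and independent of $C_1$. Each such factor is therefore at most $K^{1/10}$.

In Lemmas 1–5 we rescale, replacing $A$ by $\lambda^2A$ and $\mathcal L$ by $\lambda^4\mathcal L(\cdot/\lambda^2)$. Both step sizes become $\eta$, and $\mathcal L(0)-\inf\mathcal L\le\lambda^4$. The Hessian bound and $k$ are unchanged, and the Hessian is $O(1)$-Lipschitz.

### A. Landing and Quiet Windows

For $x=(B,A)$, define
$$f(x)=\mathcal L(BA)+\tfrac\lambda2\|A\|^2,\qquad G(x)=\nabla\mathcal L(BA)+\lambda BA,\qquad E(x)=B^\top B-I,$$
and $V(x)=-(\mathcal P_B(\nabla_Bf),\nabla_Af)$. Then (3) reads
$$x_{t+1}=\Phi(x_t),\qquad\Phi(x)=x+\eta V(x)-\tfrac13(BE(x),0).$$

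Split $\{0,\dots,N-1\}$ into $K^4$ consecutive *windows* of length $\ell=K^{26}$. A window is *quiet* if the sum of $\eta\|V(x_t)\|^2$ over it is at most $K^{-3}$.

**Lemma 1** (Landing and descent). *For every $B_0\in{\rm St}(d,r)$ and $t\le N$,*
$$\|E(x_t)\|\lesssim\eta^2,\quad\|A_t\|\le2\lambda^{3/2},\quad\|G(x_t)\|\le\tfrac\lambda2,\quad\sum_{s<N}\eta\|V(x_s)\|^2\le2\lambda^4.$$
*At most $K^3$ windows are not quiet. If the window starting at $p$ is quiet, then $\|x_t-x_p\|+\|V(x_t)\|\lesssim1/K$ for $p\le t\le p+\ell$.*

### B. Perturbations of the Unused Columns

Since $\|A_t\|$ is bounded, a run makes substantial use of only a few directions in $\mathbb R^r$. We show that a perturbation of $B$ in the other directions at time $p$ can be traced back to a moderate perturbation of $B_0$, if a low-dimensional correction is allowed at each step.

Fix a run $y_0,\dots,y_p$ of the iteration, with $p\le N$. Choose *anchors* $\hat x_t\in\mathcal M$ with $\|\hat x_t-y_t\|\lesssim\eta^2$. At the anchor $\hat x_t=(B,A)$ we have $\|A\|,\|G\|\le\lambda$. We define the following objects there, omitting $t$ when it is clear.

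- $G_\parallel=B^\top G$ and $G_\perp=(I-BB^\top)G$. The matrix $G^\sharp$ is $G_\perp$ with its singular values at most $\eta$ set to zero.
- $H=\nabla^2\mathcal L(BA)+\lambda I$. The operator $-H_{\rm neg}$ is the spectral part of $\nabla^2\mathcal L(BA)$ below $-\lambda/2$. Thus ${\rm rank}\,H_{\rm neg}\le k$, and $\tilde H=H+H_{\rm neg}$ has spectrum in $[\lambda/2,2]$.
- $\Pi_t$ is the orthogonal projector in $\mathbb R^r$ onto the span of all left singular vectors of $A$ and $G_\parallel$, at $\hat x_0,\dots,\hat x_t$, with singular value above $\eta$. We put $\Pi_{-1}=0$ and $\Pi_t'=I-\Pi_t$.
- $M=(I-\frac12A^\top A)^{-1}$ and $w_t=1+\lambda^2-\frac{16}\lambda\sum_{s<t}\eta\|G_\parallel(\hat x_s)\|^2$. Since $V_A=-G_\parallel$ on $\mathcal M$, Lemma 1 gives $1\le w_t\le1+\lambda^2$.

A vector $\delta$ at the anchor has coordinates
$$\nu={\rm sym}(B^\top\delta_B),\quad\Omega={\rm skew}(B^\top\delta_B),\quad\xi=(I-BB^\top)\delta_B,\quad z=\delta_A+\Omega A.$$
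Put $U=\xi A+Bz$, so that $\|U\|^2=\|\xi A\|^2+\|z\|^2$. For tangent $\delta$, that is, for $\nu=0$, the matrix $U$ is the first-order change of $BA$. The correction is the linear map
$$F_t\delta=-\big(\mathcal P_B(H_{\rm neg}[U]A^\top),\,B^\top H_{\rm neg}[U]\big)+\big(0,\,(1+w_t)\Pi_t\xi^\top G^\sharp M^{-1}\big).$$
Its range $\mathcal N_t$ depends only on $\hat x_0,\dots,\hat x_t$. A matrix of Frobenius norm at most $\lambda$ has at most $\lambda^2/\eta^2$ singular values above $\eta$. Hence

$${\rm rank}\,G^\sharp\le K^{50},\qquad{\rm rank}\,\Pi_t\le K^{80},\qquad\dim\mathcal N_t\le k_1:=k+K^{130}\le rK^{-70}.\tag{5}$$

Let $\mathcal D$ be the linear map that sends a sequence $(\delta_0,\dots,\delta_p)$ to the following data:

- (a) the residuals $g_t=\delta_{t+1}-(D\Phi(y_t)+\eta F_t)\delta_t$ for $t<p$;
- (b) $DE(y_0)\delta_0$ and $(\delta_0)_A$;
- (c) $\Omega_p$, and $\xi_t(\Pi_t-\Pi_{t-1})$ for $0\le t\le p$;
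- (d) $\xi^*=\xi_p\Pi_p'$.

Thus each column direction of $\xi$ is prescribed at the time it is first used, or at time $p$ if it is never used. Items (b)–(d) range over a space of dimension $r^2+rm+(d-r)r=n$, so $\mathcal D$ is square.

**Lemma 2** (Stability). *The map $\mathcal D$ is invertible and $\|\mathcal D^{-1}\|_2\le K^{50}$. If the data (a)–(c) vanish, then*
$$\|\delta_p-(\xi^*,0)\|\le(1+1/K)\|\xi^*\|,\qquad\|\nu_p\|\le K^{-40}\|\xi^*\|.$$

### C. Instability at a Large Full Gradient

In this subsection, suppose that

$$\|V(\hat x_p)\|\lesssim1/K,\qquad\|G(\hat x_p)\|_2\ge\tfrac34\lambda^{5/2}.\tag{6}$$

Let $S$ be minus the Riemannian Hessian of $f$ at $\hat x_p$, extended by zero on the normal space. Put $\gamma=\lambda^5/16$, and let $P_\gamma$ be the spectral projector of $S$ for $[\gamma,\infty)$. We split a vector $\zeta$ at $\hat x_p$ orthogonally into $\zeta^+=(\xi\Pi_p',0)$ and $\zeta^-=\zeta-\zeta^+$.

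**Lemma 3** (Many unstable directions). *There is a subspace $Z\subset{\rm range}\,P_\gamma$ with $\dim Z\gtrsim r$ such that $\|\zeta^+\|-\|\zeta^-\|\gtrsim\|\zeta\|$ for all $\zeta\in Z$.*

**Lemma 4** (Separation of orbits). *Suppose that for $0\le j\le\ell$ the points $\Phi^j(x)$ and $\Phi^j(x')$ lie within $O(1/K)$ of $\hat x_p$ and satisfy $\|E\|\lesssim\eta^2$. Let $v=x-x'$. If $\|P_\gamma v\|\gtrsim\|v\|$ and $\|E(x)-E(x')\|\le\eta^{3/2}\|v\|$, then $\|v\|\lesssim e^{-\gamma K/5}$.*

### D. Convergence of the Full Gradient

By Lemmas 2–4, the runs that stall form a set of width $e^{-\Omega(\gamma K)}$ in $\gtrsim r$ directions, provided the corrections in $\mathcal N_t$ are available. In the proof of the next lemma, we supply these corrections as fictitious noise. The noise is negligible with probability at least $e^{-3k_1N^2}$, which does not depend on $r$. For large $r$, the thinness outweighs this factor.

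**Lemma 5** (Stalling is improbable). *For each window, with starting index $p$,*
$$\Pr\big[\text{the window is quiet and }\|G(x_p)\|_2>\lambda^{5/2}\big]\le4e^{-3r}.$$

We now return to the original scaling.

**Theorem 1** (Full stationarity of Manifold-LoRA). *Let Assumption 1 hold, and run (3) with $\lambda=\varepsilon^2/100$ and the parameters (4). Then $\|B_t^\top B_t-I\|\le\eta$ for all $t\le N$. With probability at least $1-e^{-r}$ over $B_0$,*
$$\|\nabla\mathcal L(B_tA_t)\|_2\le\varepsilon$$
*for every $t$ in a quiet window, and hence for all but a fraction $1/K$ of the indices $t<N$.*

Appendix A contains the proofs of Lemmas 1–5, of Theorem 1, and of the two corollaries below.

**Remark 1.** With the smallest admissible $K$, the iteration count is polynomial in $\kappa$ and $\log(2dm)$, and does not depend on $k$ or $r$. Quiet windows can be recognized from the factor gradients. So the quantity bounded in [1] does certify stationarity for (1), once it has remained small for a whole window.

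**Corollary 1** (Convex losses). *If $\mathcal L$ is also convex, then $k=0$, and the iterates certified by Theorem 1 satisfy $\mathcal L(W_t)\le\mathcal L(W)+\varepsilon(1+\|W\|_*)$ for every $W\in\mathbb R^{d\times m}$.*

For a nonconvex application, let $W^0$ be a pretrained layer, let $a_1,\dots,a_J$ be its inputs, and set
$$\mathcal L(W)=\frac1J\sum_{i=1}^J\phi_i\big(\psi((W^0+W)a_i)\big),\qquad\psi(y)=\Theta_D\,\sigma(\Theta_{D-1}\,\sigma(\cdots\Theta_1\sigma(y))),$$
where $\sigma$ acts coordinatewise and the $\Theta_l$ are frozen.

**Corollary 2** (Deep networks). *Suppose that $\|a_i\|\le1$ and that the $\phi_i$ are convex and nonnegative. Suppose also that $\mathcal L(0)$, the norms $\|\Theta_l\|_2$, and the first three derivatives of $\sigma$ and of the $\phi_i$ are bounded by $b$. After division by a constant depending only on $b$ and $D$, the loss satisfies Assumption 1 with $\rho\le1$ and $k\le4/\lambda^2$. Hence Theorem 1 applies with rank and iteration count ${\rm poly}(\log(2dm)/\varepsilon)$, for any sample size and any widths of the frozen layers.*

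## IV. Necessity of the Rank Condition

Smoothness alone is not enough, even when the rank is proportional to $d$.

**Theorem 2** (Permanent failure). *There are absolute constants $\rho_0,\alpha_0>0$ with the following property. For all $d$ and all $m\ge2$, some loss satisfies Assumption 1 with $\rho=\rho_0$, has at most $d$ negative Hessian eigenvalues at every point, and obeys*
$$\Pr\Big[\|\nabla\mathcal L(B_tA_t)\|_2\ge\tfrac1{2000}\text{ for all }t\ge0\Big]\ge1-\frac{16r}d$$
*for the iteration (3), whenever $r\le d$, $0<\beta\le\alpha\le\alpha_0$ and $0\le\lambda\le1/50$.*

The proof is in Appendix B.

**Remark 2.** Taking $d=32r$ shows that, over all losses of index at most $k$, no guarantee is possible at rank $k/32$, however long the method runs. The exponent of $k$ in (4) is therefore optimal. This is a worst-case statement, and a particular loss of index $k$ may need a smaller rank.

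## V. Conclusion

We have shown that a single Stiefel-constrained adapter, trained without retractions or noise, reaches approximate stationary points of the full fine-tuning problem in polylogarithmic time. At fixed accuracy and smoothness, the worst-case rank it needs is the Hessian index of the loss, up to polylogarithmic factors. The analysis concerns one adapted matrix and exact gradients, and it makes no comparison with unconstrained LoRA. Sharp exponents, the oblique manifold, adaptive optimizers and the joint adaptation of several layers remain open.

## Appendix A. Proofs for the Convergence Analysis

We work in the convex region $\mathcal R=\{\|B\|_2\le2,\ \|A\|\le1\}$. Smoothness gives $\|\nabla\mathcal L\|^2\le2(\mathcal L-\inf\mathcal L)$. Together with $\|XY\|\le\|X\|_2\|Y\|$, this shows that $\nabla f$, $G$, $V$, $DV$, $DE$ and $D\Phi$ are bounded and Lipschitz on $\mathcal R$ with constants $O(1)$. In particular, these constants do not depend on $d$, $m$ or $r$. The map $\Phi$ is $6$-Lipschitz on $\mathcal R$.

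### A. Proof of Lemma 1

With $Y={\rm sym}(B^\top\nabla_Bf)$, we have $B^\top V_B+V_B^\top B=EY+YE$. Expanding the Gram matrix of $B(I-E/3)+\eta V_B$ therefore gives

$$E(\Phi(x))=\tfrac13E-\tfrac59E^2+\tfrac19E^3+\eta\Lambda_x[E]+\eta^2V_B^\top V_B,\tag{7}$$

where the linear map $\Lambda_x$ is bounded and Lipschitz in $x$. For $\|E\|\le1/10$, this yields $\|E(\Phi(x))\|\le\frac12\|E(x)\|+O(\eta^2)$. Hence $\|E(x_t)\|\lesssim\eta^2$ as long as the run stays in $\mathcal R$. For two points with $\|E\|\lesssim\eta^2$, subtracting (7) also gives

$$\|E(\Phi(x))-E(\Phi(x'))\|\le\tfrac12\|E(x)-E(x')\|+O(\eta^2)\|x-x'\|.\tag{8}$$

On $\mathcal M$ we have $\langle\nabla f,V\rangle=-\|V\|^2$, and ${\rm dist}(x,\mathcal M)\le\|E(x)\|$ everywhere. Consequently,
$$f(x_{t+1})\le f(x_t)-\eta\|V(x_t)\|^2+O(\eta^2).$$
The errors sum to $O(\eta T)\le\lambda^4$, so
$$\mathcal L(W_t)-\inf\mathcal L+\tfrac\lambda2\|A_t\|^2+\sum_{s<t}\eta\|V(x_s)\|^2\le2\lambda^4.$$
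Thus $\|A_t\|\le2\lambda^{3/2}$, $\|\nabla\mathcal L(W_t)\|\le2\lambda^2$ and $\|\lambda W_t\|\le3\lambda^{5/2}$. Each step has length $O(\eta)$, so by induction the run stays in $\mathcal R$. The stated bounds and the count of windows follow.

In a quiet window, Cauchy–Schwarz gives $\|x_t-x_p\|\le(\eta\ell K^{-3})^{1/2}+O(\ell\eta^2)\lesssim1/K$. Some iterate of the window has $\|V\|\le K^{-2}$, and $V$ is Lipschitz. ∎

### B. Proof of Lemma 2

*Step 1: the linearized flow.* On $\mathcal M$,
$$V=\big(-GA^\top+B\,{\rm sym}(G_\parallel A^\top),\ -G_\parallel\big).$$
Consider $\dot x=V(x)$ on $\mathcal M$ and $\dot\delta=DV(x)\delta$, with $\delta$ tangent. The flow commutes with $(B,A)\mapsto(BR,R^\top A)$ for orthogonal $R$. Hence $(B\Omega,-\Omega A)$, with $\Omega$ constant and skew, is a solution with $\xi=z=0$. After subtracting such a solution, we may compute derivatives at an instant where $\delta=(\xi,z)$. At that instant,
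$$\begin{aligned}\dot\delta_B&=-H[U]A^\top-Gz^\top+\xi\,{\rm sym}(G_\parallel A^\top)+B\cdot(\text{a symmetric matrix}),\\ \dot\delta_A&=-\xi^\top G_\perp-B^\top H[U],\qquad\dot B^\top\xi=-AG_\perp^\top\xi.\end{aligned}$$
The coordinates evolve by $\dot\xi=(I-BB^\top)\dot\delta_B-B\dot B^\top\xi$, $\dot\Omega={\rm skew}(\dot B^\top\xi+B^\top\dot\delta_B)$ and $\dot z=\dot\delta_A+\dot\Omega A$.

Now add $F_t\delta$ to $\dot\delta$. Its first part replaces $H$ by $\tilde H$, and we obtain

$$\begin{aligned}\dot\xi&=-G_\perp z^\top-(I-BB^\top)\tilde H[U]A^\top+\xi\,{\rm sym}(G_\parallel A^\top)+BAG_\perp^\top\xi,\\ \dot\Omega&={\rm skew}\big(\xi^\top G_\perp A^\top-B^\top\tilde H[U]A^\top-G_\parallel z^\top\big),\\ \dot z&=\big(-\xi^\top G_\perp+(1+w)\Pi\xi^\top G^\sharp\big)M^{-1}-B^\top\tilde H[U]+\vartheta.\end{aligned}\tag{9}$$

Here $\vartheta=-\frac12AG_\perp^\top\xi A-{\rm skew}(B^\top\tilde H[U]A^\top+G_\parallel z^\top)A$, so $\|\vartheta\|\le4\lambda^2\|U\|$.

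*Step 2: one discrete step.* Take any sequence $(\delta_t)$. Let $\mathfrak m=\max_t\|\delta_t\|$, and let $\mathfrak b$ be the sum of the norms of its data (a)–(c). We have $\hat x_{t+1}=\hat x_t+\eta V(\hat x_t)+O(\eta^2)$ and
$$D\Phi(y_t)\delta=\delta-\tfrac23(B\nu,0)+\eta DV(\hat x_t)\delta+O(\eta^2\|\delta\|).$$
On tangent vectors, this agrees with the time-$\eta$ linearized flow up to $O(\eta^2)$. It sends a normal vector $(B\nu,0)$ to $(B\nu/3,0)+O(\eta\|\nu\|)$. The map $F_t$ vanishes on normal vectors and has tangent values. Therefore, with the derivatives given by (9),

$$\begin{aligned}(\xi,\Omega,z)_{t+1}&=(\xi,\Omega,z)_t+\eta(\dot\xi,\dot\Omega,\dot z)_t+O(\varsigma_t),\qquad\varsigma_t:=\eta^2\mathfrak m+\eta\|\nu_t\|+\|g_t\|,\\ \|\nu_{t+1}\|&\le\tfrac12\|\nu_t\|+O(\eta^2\mathfrak m+\|g_t\|).\end{aligned}\tag{10}$$

Since $y_0=(B_0,0)$, item (b) gives $\|\nu_0\|+\|z_0\|\lesssim\mathfrak b+\eta^2\mathfrak m$. It follows that

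$$\max_t\|\nu_t\|\lesssim\mathfrak b+\eta^2\mathfrak m,\qquad\sum_t\varsigma_t\lesssim\mathfrak b+\eta T\mathfrak m.\tag{11}$$

*Step 3: a monotone form.* Define
$$Q_t=\|\xi_t\Pi_t'\|^2-w_t\|\xi_t\Pi_t\|^2-\langle z_t,z_tM_t\rangle.$$
With its coefficients frozen, half its derivative along (9) is $\langle\xi(\Pi'-w\Pi),\dot\xi\rangle-\langle zM,\dot z\rangle$. The term $BAG_\perp^\top\xi$ contributes nothing, because $B^\top\xi=0$. By construction, $\|\Pi'A\|_2$, $\|\Pi'G_\parallel\|_2$ and $\|G_\perp-G^\sharp\|_2$ are at most $\eta$. The other terms fall into three groups.

- The terms that couple $\xi$ and $z$ through $G_\perp$ and $G^\sharp$ sum to $(1+w)\langle\xi\Pi,(G_\perp-G^\sharp)z^\top\rangle=O(\eta\mathfrak m^2)$.
- Up to $O(\eta\mathfrak m^2)$, the terms with $\tilde H$ and $\vartheta$ sum to
$$\langle w\xi A+BzM,\tilde H[U]\rangle-\langle zM,\vartheta\rangle\ge(\lambda/2-10\lambda^2)\|U\|^2.$$
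- Up to $O(\eta\mathfrak m^2)$, the remaining term is
$$-w\langle\xi A,\xi\Pi G_\parallel\rangle\ge-\tfrac\lambda8\|U\|^2-\tfrac8\lambda\|G_\parallel\|^2\|\xi\Pi\|^2.$$

Next we update the coefficients. The decrease of $w_t$ cancels the term containing $\|G_\parallel\|^2$. The change of $M_t$ costs at most $2\lambda^2\eta\|z_t\|^2+O(\mathfrak m\varsigma_t)$. The change of $\Pi_t$ costs at most $3\|\xi_{t+1}(\Pi_{t+1}-\Pi_t)\|^2$. Since $\lambda\le1/100$,
$$Q_{t+1}-Q_t\ge\tfrac\lambda2\eta\|U_t\|^2-O(\mathfrak m\varsigma_t)-3\|\xi_{t+1}(\Pi_{t+1}-\Pi_t)\|^2.$$
Put $\mathcal E=\mathfrak b\mathfrak m+\eta T\mathfrak m^2$. Items (b) and (c) give $Q_0\ge-O(\mathcal E)$. Summing and using (11), we get

$$Q_t\ge\tfrac\lambda2\sum_{s<t}\eta\|U_s\|^2-O(\mathcal E)\qquad(t\le p).\tag{12}$$

At $t=p$, since $w_p\ge1$ and $M_p\succeq I$, this gives

$$\tfrac\lambda2\sum_{s<p}\eta\|U_s\|^2+\|\xi_p\Pi_p\|^2+\|z_p\|^2\le\|\xi^*\|^2+O(\mathcal E).\tag{13}$$

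*Step 4: the bounds.* By (9), $|\langle\xi,\dot\xi\rangle|\le4\lambda\|\xi\|\|U\|$. Summing backward from $p$, the quantity $\mathfrak x=\max_t\|\xi_t\|$ satisfies
$$\mathfrak x^2\le\|\xi_p\|^2+\mathfrak x\Big(T\sum_{s<p}\eta\|U_s\|^2\Big)^{1/2}+O(\mathcal E).$$
With (13), this gives $\mathfrak x^2\lesssim T(\|\xi^*\|^2+\mathcal E)$. By (12), $\|z_t\|^2\le\mathfrak x^2+O(\mathcal E)$. By (9)–(11),
$$\|\Omega_t\|\lesssim T\big(\mathfrak x+\max_s\|z_s\|\big)+\mathfrak b+\eta T\mathfrak m.$$
Together with (11), these estimates yield
$$\mathfrak m^2\lesssim T^3\big(\|\xi^*\|^2+\mathfrak b\mathfrak m+\eta T\mathfrak m^2\big)+\mathfrak b^2.$$
Since $\eta T^4=1/T$, we conclude that $\mathfrak m\lesssim T^{3/2}\|\xi^*\|+T^3\mathfrak b$.

The square map $\mathcal D$ is thus injective, and hence invertible. Passing to Euclidean norms gives $\|\mathcal D^{-1}\|_2\lesssim NT^3=K^{45}$. If $\mathfrak b=0$, then $\mathcal E\lesssim\|\xi^*\|^2/T$, $\Omega_p=0$ and $\|\nu_p\|\lesssim\eta^2T^{3/2}\|\xi^*\|$. In that case $\|\delta_p-(\xi^*,0)\|^2=\|\xi_p\Pi_p\|^2+\|z_p\|^2+\|\nu_p\|^2$, and (13) proves the last assertion. ∎

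### C. Proof of Lemma 3

By (6), $\|G_\parallel\|+\|G_\perp A^\top\|\lesssim1/K$. For tangent $\delta$, differentiating $V$ gives

$$\begin{aligned}\langle\delta,S\delta\rangle&=-\langle U,H[U]\rangle-2\langle G,\delta_B\delta_A\rangle+\langle\delta_B,\delta_B\,{\rm sym}(G_\parallel A^\top)\rangle\\&=-\langle U,H[U]\rangle-2\langle G_\perp,\xi z\rangle+O(\|\delta\|^2/K).\end{aligned}\tag{14}$$

Let $u,v$ be top singular vectors of $G_\perp$. Their singular value $g$ lies in $[\lambda^{5/2}/2,\lambda]$. For $a\in{\rm range}\,\Pi_p'$, take $\delta=(ua^\top,-\frac g2av^\top)$. Then $\|U\|^2\le(g^2/4+\eta^2)\|a\|^2$, and (14) gives
$$\langle\delta,S\delta\rangle\ge\big(g^2/2-O(1/K)\big)\|a\|^2\ge\gamma\|\delta\|^2.$$
By (5) and the min-max principle, $S$ has at least $r/2$ eigenvalues in $[\gamma,\infty)$.

Since $\|S\|_2\lesssim1$, some interval $[s,s+\lambda\gamma^2/4]$ with $\gamma\le s\lesssim1$ contains $\gtrsim r$ of these eigenvalues. Let $Z$ consist of the vectors in the corresponding spectral subspace that satisfy
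$$H_{\rm neg}[U]=0,\qquad\Pi_pz(G^\sharp)^\top=0.$$
These are at most $k_1$ linear conditions, so $\dim Z\gtrsim r$ by (5).

Let $\zeta\in Z$ be a unit vector. The first condition gives $\langle U,H[U]\rangle\ge\frac\lambda2\|U\|^2$. By (14), $\gamma\le2\lambda\|z\|+O(1/K)$, and hence $\|U\|\ge\|z\|\ge\gamma$.

The vector $\zeta^+$ has $z$-coordinate zero and changes $BA$ by $O(\eta)$. The vector $\zeta^-$ changes $BA$ by $U+O(\eta)$, and the second condition gives $\langle G_\perp,\xi\Pi_pz\rangle=O(\eta)$. So (14) yields
$$\langle\zeta^+,S\zeta^+\rangle=O(1/K),\qquad\langle\zeta^-,S\zeta^-\rangle\le-\lambda\gamma^2/2+O(1/K).$$
Finally, $S$ is symmetric and $\|S\zeta-s\zeta\|\le\lambda\gamma^2/4$. Therefore
$$s\big(\|\zeta^+\|^2-\|\zeta^-\|^2\big)\ge\langle\zeta^+-\zeta^-,S\zeta\rangle-\tfrac{\lambda\gamma^2}4=\langle\zeta^+,S\zeta^+\rangle-\langle\zeta^-,S\zeta^-\rangle-\tfrac{\lambda\gamma^2}4\ge\tfrac{\lambda\gamma^2}8.$$
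This implies $\|\zeta^+\|-\|\zeta^-\|\gtrsim1$. ∎

### D. Proof of Lemma 4

We may assume $v\ne0$. Let $v_j=\Phi^j(x)-\Phi^j(x')$, and let $\Delta_j$ be the difference of the values of $E$ at these two points. We show by induction that $\|\Delta_j\|\le\eta^{3/2}\|v_j\|$ and

$$v_{j+1}=(I+\eta S)v_j+\eta u_j,\qquad\|u_j\|\lesssim\|v_j\|/K.\tag{15}$$

Assume the bound on $\Delta_j$. The two penalty terms then differ by $O(\eta^{3/2}\|v_j\|)$. The two values of $V$ differ by $DV(\hat x_p)v_j+O(\|v_j\|/K)$.

We have $\Delta_j=2\,{\rm sym}(\bar B^\top(v_j)_B)$, where $\bar B$ is the midpoint of the two $B$-components. So the part of $v_j$ normal to $\mathcal M$ at $\hat x_p$ is $O(\|v_j\|/K)$. For tangent $\delta$, the tangent part of $DV(\hat x_p)\delta$ is $S\delta$. Its normal part is $O(\|V(\hat x_p)\|\|\delta\|)$, as one sees by differentiating ${\rm sym}(B^\top V_B)=0$ along $\mathcal M$. This proves (15). The bound on $\Delta_{j+1}$ now follows from (8) and $\|v_{j+1}\|\ge(1-O(\eta))\|v_j\|$.

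Let $q_j=\langle v_j,Sv_j\rangle/\|v_j\|^2$. By (15),
$$\|v_{j+1}\|=\big(1+\eta q_j+O(\eta/K)\big)\|v_j\|.$$
Put $b_j=(S-q_jI)v_j/\|v_j\|$. Taylor expansion of the Rayleigh quotient gives
$$q_{j+1}-q_j=2\eta\|b_j\|^2+2\eta\langle b_j,u_j\rangle/\|v_j\|+O(\eta^2)\ge-O(\eta/K^2).$$
Since $\eta\ell=K$, the quotient falls by at most $O(1/K)$ over any part of the window.

Let $c=\|P_\gamma v\|/\|v\|\gtrsim1$. Until $q_j$ first reaches $\gamma/2$, the norm $\|v_j\|$ grows by a factor of at most $1+3\eta\gamma/4$ per step. While $\|P_\gamma v_j\|\ge c\|v_j\|$, (15) shows that $\|P_\gamma v_j\|$ grows by at least this factor. So that inequality persists during the first phase. Once $q_j$ has reached $\gamma/2$, it stays above $\gamma/3$, and $\|v_j\|$ grows by at least $1+\eta\gamma/4$ per step.

In either case, $\|v_\ell\|\ge c(1+\eta\gamma/4)^\ell\|v\|$. Since $\|v_\ell\|\le1$, the lemma follows. ∎

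### E. Proof of Lemma 5

Let $\mathcal A$ be the set of initial points for which the event occurs. Put $h=(nK)^{-400}$. By (4), $\log(1/h)\le\gamma K/200$.

*Step 1: a grid.* Tile $\mathbb R^n$ by cubes of side $h/\sqrt n$, with a uniformly random shift. For a fixed run, the probability that one of $x_0,\dots,x_p$ lies within $2h^2$ of a face is at most $4(N+1)n^{3/2}h\le1/2$. By Fubini's theorem, we can fix a shift such that the set $\mathcal A'\subset\mathcal A$ of initial points whose runs keep this margin has $\Pr[\mathcal A']\ge\Pr[\mathcal A]/2$.

Assign to each cube, as its anchor, a point of $\mathcal M$ nearest to its center. Along any run, these anchors are within $O(\eta^2)$ of the iterates.

*Step 2: fictitious noise.* Define a random path $X=(X_0,\dots,X_p)$ by
$$X_0=(B_0,0),\qquad X_{t+1}=\Phi(X_t)+\omega_t.$$
Given the past, $\omega_t$ is uniform on the unit ball of the space $\mathcal N_t$ built from the anchors of the cubes containing $X_0,\dots,X_t$. If no run of the algorithm visits this sequence of cubes, we set $\omega_t=0$.

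Let $\mathcal G$ be the set of such paths with $X_0\in\mathcal A'$ and $\|\omega_t\|\le\varrho:=h^210^{-N}$ for all $t<p$. Because $\Phi$ is $6$-Lipschitz, a path in $\mathcal G$ stays within $h^2$ of the run started at $X_0$. So does its continuation by $\ell$ noiseless steps. In particular, the path visits the same cubes as that run and stays at distance at least $h^2$ from their faces. By (5),

$$\Pr[X\in\mathcal G]\ge\Pr[\mathcal A']\,\varrho^{k_1p}\ge\tfrac12\Pr[\mathcal A]\,e^{-3k_1N^2}\ge\tfrac12\Pr[\mathcal A]\,e^{-r}.\tag{16}$$

It remains to prove that

$$\Pr[X\in\mathcal G\cap\mathcal C]\le2e^{-4r}\Pr[X\in\mathcal C]\tag{17}$$

for every product $\mathcal C$ of $p+1$ open cubes. These products are disjoint and cover $\mathcal G$, so summing (17) and using (16) gives the lemma.

*Step 3: coordinates on $\mathcal C$.* Assume that $\mathcal C$ meets $\mathcal G$. Choose a run $y\in\mathcal C$ that starts in $\mathcal A'$, and form $\mathcal D$ from $y$ and the anchors of $\mathcal C$. Condition (6) holds by Lemma 1. For $X\in\mathcal C$, let $\Gamma(X)$ consist of:

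- (a) $X_{t+1}-\Phi(X_t)-\eta F_t(X_t-y_t)$ for $t<p$;
- (b) $E(X_0)$ and $(X_0)_A$;
- (c), (d) the corresponding linear data of the sequence $X-y$.

Then $D\Gamma(y)=\mathcal D$, and $\|D\Gamma-\mathcal D\|_2\lesssim h$ on $\mathcal C$. By Lemma 2,

$$\|\mathcal D^{-1}D\Gamma-I\|_2\le\sqrt h\quad\text{on the convex set }\mathcal C.\tag{18}$$

Thus $\Gamma$ is a diffeomorphism onto its image. Its Jacobian determinant varies by a factor of at most $\big(\frac{1+\sqrt h}{1-\sqrt h}\big)^{n(p+1)}\le2$. For $X\in\mathcal G\cap\mathcal C$, the open ball of radius $h^2$ about $X$ lies in $\mathcal C$. By (18) and the contraction principle, $\Gamma(\mathcal C)$ contains the ball of radius $h^2/(2K^{50})\ge h^3$ about $\Gamma(X)$.

*Step 4: the law of $\Gamma(X)$.* The spaces $\mathcal N_t$ are fixed on $\mathcal C$. Let $\Gamma^\flat(X)$ consist of item (b) and the projections of the items (a) onto $\mathcal N_t^\perp$. These are some of the linear coordinates of $\Gamma(X)$. Let $\mathbb L$ be the subspace on which they vanish. Since $F_t$ has range $\mathcal N_t$, the projections are also those of $X_{t+1}-\Phi(X_t)$.

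Restrict Lebesgue measure on $\mathcal C$ to the set where every component of $\Gamma^\flat$ has norm at most $\iota$. Multiply by $\iota^{-{\rm codim}\,\mathbb L}$ and let $\iota\to0$. The limit is a constant multiple of the law of $X$ restricted to $\mathcal C$, for three reasons.

- The map $X\mapsto(X_0,(X_{t+1}-\Phi(X_t))_{t<p})$ has Jacobian determinant one.
- Lebesgue measure on $\{\|B^\top B-I\|\le\iota\}$ is invariant under left multiplication by orthogonal matrices. Its normalized limit is therefore the uniform law on ${\rm St}(d,r)$.
- Each $\omega_t$ has constant density on the unit ball of $\mathcal N_t$, and $\|X_{t+1}-\Phi(X_t)\|\lesssim h$ on $\mathcal C$.

Now change variables by $\Gamma$. On the event $X\in\mathcal C$, the vector $\Gamma(X)$ has a density on $\mathbb L\cap\Gamma(\mathcal C)$ proportional to $1/|\det D\Gamma|$. By Step 3, this density varies by a factor of at most $2$.

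*Step 5: thinness.* Let $Z$ be as in Lemma 3, and regard $Z^+=\{\zeta^+:\zeta\in Z\}$ as a space of data of type (d). Then $Z^+\subset\mathbb L$ and $\dim Z^+=\dim Z\gtrsim r$.

Suppose that $X,X'\in\mathcal G\cap\mathcal C$ and $\Gamma(X)-\Gamma(X')=\zeta^+$ with $\zeta\in Z$. Put $\delta=\mathcal D^{-1}\zeta^+$. By Lemmas 2 and 3, $\|\zeta\|/\sqrt2\le\|\delta_p\|\le2\|\zeta\|$ and
$$\langle\zeta,\delta_p\rangle\ge\|\zeta^+\|\big(\|\zeta^+\|-(1+1/K)\|\zeta^-\|\big)\gtrsim\|\zeta\|^2.$$
By (18), $\|X-X'-\delta\|\le2\sqrt h\|\delta\|\le\eta^2\|\zeta\|$. Hence $v=X_p-X_p'$ satisfies $\|v\|\ge\|\zeta\|/2$ and $\|P_\gamma v\|\gtrsim\|v\|$. Both endpoints are within $O(\eta^2)$ of $\hat x_p$, so the bound on $\nu_p$ in Lemma 2 gives
$$\|E(X_p)-E(X_p')\|\lesssim K^{-40}\|v\|.$$
This is at most $\eta^{3/2}\|v\|$.

The noiseless continuations of $X_p$ and $X_p'$ stay within $h^2$ of runs whose window at $p$ is quiet and begins in the same cube. By Lemma 1, the remaining hypotheses of Lemma 4 hold. We conclude that $\|\zeta^+\|\le e^{-\gamma K/6}$.

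Foliate $\mathbb L$ by translates of $Z^+$. If a translate meets $\Gamma(\mathcal G\cap\mathcal C)$, that intersection lies in a ball of radius $e^{-\gamma K/6}$. By Step 3, the intersection of the same translate with $\Gamma(\mathcal C)$ contains a ball of radius $h^3$. Step 4 and Fubini's theorem give
$$\Pr[X\in\mathcal G\cap\mathcal C]\le2\big(e^{-\gamma K/6}h^{-3}\big)^{\dim Z}\Pr[X\in\mathcal C]\le2e^{-\gamma K\dim Z/7}\Pr[X\in\mathcal C].$$
Since $\gamma\dim Z\gtrsim r$, we have $\gamma K\dim Z/7\ge4r$. This proves (17). ∎

### F. Proof of Theorem 1

The feasibility bound and the proportion of quiet windows follow from Lemma 1. By Lemma 5 and a union bound, outside an event of probability $4K^4e^{-3r}\le e^{-r}$, every quiet window starts at a point with $\|G\|_2\le\lambda^{5/2}$. Lemma 1 then gives $\|G\|_2\le2\lambda^{5/2}$ throughout that window.

Since $\|\lambda W_t\|\le3\lambda^{5/2}$, the gradient of the rescaled loss has spectral norm at most $5\lambda^{5/2}$ there. Undoing the scaling divides the gradient by $\lambda^2$, which gives $\|\nabla\mathcal L(W_t)\|_2\le5\sqrt\lambda\le\varepsilon$. ∎

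### G. Proofs of Corollaries 1 and 2

For Corollary 1, let $t$ lie in a quiet window. In the rescaled variables,
$$\langle\nabla\mathcal L(W_t),W_t\rangle=-\langle V_A(x_t),A_t\rangle-\lambda\|A_t\|^2\le O(1/K).$$
In the original variables, this inner product is therefore at most $\varepsilon$. Convexity gives
$$\mathcal L(W_t)-\mathcal L(W)\le\langle\nabla\mathcal L(W_t),W_t-W\rangle\le\varepsilon+\varepsilon\|W\|_*.$$

For Corollary 2, the first three derivatives of the coordinatewise map $\sigma$ have norm at most $b$ as multilinear maps between Euclidean spaces, in any dimension. By the chain rule, the second and third derivatives of $\mathcal L$ are bounded in terms of $b$ and $D$.

Let $y_l$ be the argument of the $l$-th activation, and let $R_l$ be its Jacobian with respect to $y$. Let $g_l$ be the gradient of $\phi_i\circ\psi$ with respect to $\sigma(y_l)$. Then
$$\nabla^2(\phi_i\circ\psi)=(D\psi)^\top\nabla^2\phi_i\,D\psi+\sum_{l=1}^DR_l^\top{\rm Diag}\big(g_l\odot\sigma''(y_l)\big)R_l.$$
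The first term is positive semidefinite. The second has Frobenius norm at most $b\sum_l\|R_l\|_2^2\|g_l\|$, which is bounded in terms of $b$ and $D$. Both properties survive taking the Kronecker product with $a_ia_i^\top$ and averaging over $i$.

After division by a constant, $\nabla^2\mathcal L$ is thus a positive semidefinite operator plus an operator of Frobenius norm at most $1$. By the min-max principle, it has at most $4/\lambda^2$ eigenvalues below $-\lambda/2$. ∎

## Appendix B. Proof of Theorem 2

In this appendix all implied constants are absolute. Let $u\in\mathbb R^d$ be a unit vector and let $\theta=1/200$. Writing $w_1,w_2$ for the first two columns of $W$, define
$$\mathcal L_0(W)=\tfrac12\|W\|^2+e^{-\|w_1\|^2}+\langle u,w_1\rangle^2-\theta\langle u,w_1+w_2\rangle,\qquad\mathcal L=\mathcal L_0/5.$$
The Hessian of $\mathcal L_0$ has norm at most $5$ and an absolute Lipschitz constant, and $\mathcal L_0(0)-\inf\mathcal L_0\le2$. So $\mathcal L$ satisfies Assumption 1. The Hessian of $\mathcal L_0$ is the identity outside the $w_1$ block, so it has at most $d$ negative eigenvalues. After rescaling $\alpha$, $\beta$ and $\lambda$, it suffices to analyze (3) for $\mathcal L_0$ with $\lambda\le1/10$.

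The iteration commutes with $(B,A)\mapsto(BR,R^\top A)$ for orthogonal $R$. We may therefore assume that $B_0=[b_0,C]$ with $C^\top u=0$ and $\langle u,b_0\rangle=\|B_0^\top u\|$. Since $\mathbb E\|B_0^\top u\|^2=r/d$, Markov's inequality gives $\langle u,b_0\rangle\le1/4$ with probability at least $1-16r/d$. We work on this event.

By induction, $B_t=[b_t,C]$ with $b_t\in{\rm span}(u,b_0)$, and $A_t$ vanishes except for the first two entries $a_1,a_2$ of its first row. Indeed, at such a point the first two columns of $\nabla\mathcal L_0$ lie in ${\rm span}(u,b_0)$, which is orthogonal to $C$, and its other columns are zero.

Write $c=\langle u,b_t\rangle$. As long as $|a_1|,|a_2|\le1$, identity (7) with step size $\beta$ gives $\|b_t\|^2=1+O(\beta^2)$. One step of (3) then reads
$$\begin{aligned}a_1^+&=a_1+\alpha\big[\theta c+a_1\big(2e^{-a_1^2}-1-2c^2-\lambda+O(\beta^2)\big)\big],\\ a_2^+&=a_2+\alpha\big[\theta c-a_2\big(1+\lambda+O(\beta^2)\big)\big],\\ c^+&=c+\beta\big[(1-c^2)\big(\theta(a_1+a_2)-2ca_1^2\big)+O(\beta)\,c\big].\end{aligned}$$
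We claim that, for small $\alpha_0$, the region
$$0\le a_1\le1,\qquad0\le a_2\le\theta,\qquad0\le c\le\tfrac14+\min(a_1,\tfrac14)$$
is invariant. It contains the initial point.

Each variable is multiplied by $1+O(\alpha)$ and receives a nonnegative term, so it stays nonnegative. The variable $a_1$ decreases when $a_1\ge0.9$, and $a_2$ decreases when $a_2\ge0.9\,\theta$. This preserves their upper bounds.

It remains to check the upper bound on $c$. If $c<1/5$, then $c^+\le1/4$. If $1/5\le c\le1/2$, the update has the following two properties.

- For $a_1\le1/3$, we have $a_1^+-a_1\ge\alpha(\theta/5+a_1/6)\ge\beta(\theta a_1+\theta^2+O(\beta))\ge c^+-c$.
- For $a_1\ge1/5$, we have $\theta(a_1+a_2)-2ca_1^2\le2\theta-2/125<0$, and hence $c^+\le c$.

When $a_1\le1/5$, the first property gives $c^+\le\frac14+a_1^+$, and $a_1^+\le1/4$. When $a_1>1/5$, the variable $c$ does not increase and $\min(a_1,1/4)$ does not decrease. This proves the claim.

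Consequently $c\le1/2$ at all times. The second column of $\nabla\mathcal L_0(W_t)$ is $a_2b_t-\theta u$, whose norm is at least
$$\theta\sqrt{1-c^2/\|b_t\|^2}\ge\theta/2.$$
Therefore $\|\nabla\mathcal L(W_t)\|_2\ge\theta/10=1/2000$ for all $t\ge0$. ∎
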